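# The power law for level sets of tame functions, and a stopping rule for random search

Claude

*Autonomous unpublished manuscript*

**Abstract** Stopping rules for random search assume that the measure of the level set $\{f<f_*+t\}$ obeys a power law as $t\to0$. This is proved, in the sense of regular variation with an exponent in $[0,\infty]$, for every function on a bounded domain that is definable in an o-minimal structure and has a finite essential infimum $f_*$. Continuity is not required. In the structure $\mathbb R_{\rm an,exp}$, parametric integrals of nonnegative definable functions are shown to be definable up to arbitrarily small relative error. A stopping rule that does not need the exponent is then given. It applies when the exponent is finite, the minimizers form a null set, and the search converges and samples the level sets near-uniformly. As the tolerance tends to zero, its error probability is asymptotically at most a prescribed level and its delay is bounded in probability.

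**Keywords** Nonsmooth optimization · Random search · Stopping rule · Regular variation · O-minimal structure

## 1 Introduction

Consider the problem

$$\min_x f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is bounded and $f:\Omega\to\mathbb R\cup\{+\infty\}$ may be discontinuous. The essential infimum $f_*$ is assumed finite. In local optimization, $\Omega$ is a small ball about an essential local minimizer. With $m$ denoting Lebesgue measure, put

$$L(t)=\{x\in\Omega: f(x)<f_*+t\},\qquad V(t)=m(L(t)).$$

**Definition 1** (Power law) The function $f$ obeys the power law with exponent $\kappa\in[0,\infty]$ if

$$\lim_{t\downarrow0}\frac{V(\lambda t)}{V(t)}=\lambda^\kappa\qquad\text{for all }0<\lambda<1. \tag{2}$$

The ratio in (2) is the distribution function of the rescaled value of $f$ at a uniform point of $L(t)$. The power law therefore allows $f_*$ to be inferred from the lowest sampled values.

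It underlies de Haan's confidence interval [5], the stopping rules of Dorea [7] and Hart [8], and much of the statistical theory of random search [24]. Power laws remain hypotheses in recent work [14, 25]. Robertson, Price and Reale [15] fit (2) to the best values found by their adaptive method CARTopt. They expect the law to hold for nearly all objectives, discontinuous ones included, and they point out that stopping can be the hardest part of the problem. This raises two questions. Which objectives obey the law, and does it justify stopping an adaptive search?

Strong convexity and a Lipschitz gradient are not enough for (2), as Sect. 8 shows. The law is known for analytic functions [1] and subanalytic functions [3, 4], and real powers can be added [2]. The results in [2–4] work within explicit classes of functions that are closed under integration.

The usual general class in nonsmooth optimization is much larger. It consists of the tame functions, those definable in an o-minimal structure [10]. A definable function of one variable cannot oscillate, but $V$ need not be definable in the same structure as $f$ [22]. Whether volumes are always definable in some larger o-minimal structure is, to our knowledge, open; see [11]. Karpinski and Macintyre [12] define volumes up to a fixed absolute error, which gives no information once $V$ is small. Maříková and Shiota [13] construct a related measure in non-archimedean fields.

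The following results are proved here.

(i) Every definable $f$ in (1) obeys the power law, in every o-minimal structure (Theorem 7 and Corollary 8).

(ii) A definable function of independent variables with definable densities has an extreme value limit law, unless its tail ends in an atom or is slowly varying (Corollary 9).

(iii) In $\mathbb R_{\rm an,exp}$, integrals of nonnegative definable functions are definable up to any prescribed relative error, uniformly in all parameters. In particular, $V$ is asymptotic to a definable function (Theorem 11 and Corollary 12).

(iv) Under Assumption 13, an explicit rule stops an adaptive search with asymptotically controlled error and a delay that is bounded in probability (Theorem 14).

The proof of (i) never computes $V$. It writes $V$ as a definable function times the measure of a set that is not very small, and shows that this set moves too slowly to affect (2).

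Section 2 recalls the facts needed about tame functions. Sections 3 and 4 supply the two parts of the argument, which Sect. 5 combines. Relative approximation is treated in Sect. 6 and the stopping rule in Sect. 7. Examples and conclusions follow in Sects. 8 and 9.

## 2 Tame functions

**Definition 2** (O-minimal structure) An o-minimal structure is a collection of subsets of the spaces $\mathbb R^k$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function, or a family of sets, is definable if its graph is.

Infinite values are allowed on definable sets. The structure $\mathbb R_{\rm an}$ is generated by the restrictions of analytic functions to compact boxes, and $\mathbb R_{\rm an,exp}$ also contains the exponential on all of $\mathbb R$. The latter includes every function built from these using arithmetic, logarithms, variable powers, absolute values and case distinctions.

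The following facts are used. The first four can be found in [20], and the last is Speissegger's theorem [18].

(T1) First-order constructions preserve definability. These include suprema, limits and derivatives.

(T2) A definable function is $C^1$ outside a closed definable set with empty interior. A definable set is null if and only if its interior is empty. In one variable, a definable function has constant sign on a one-sided neighborhood of any point or of $\pm\infty$, and has one-sided limits in $[-\infty,\infty]$.

(T3) The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. Their endpoints, and hence their lengths, are definable functions of the parameters.

(T4) A point can be selected definably from each nonempty member of a definable family.

(T5) Every o-minimal structure is contained in one that defines the exponential and the antiderivatives of its continuous definable functions of one variable.

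By (T5), we assume in Sects. 3–5 that the exponential is definable. The letter $C$ denotes constants that depend only on the family under discussion.

## 3 The width of a definable set

Measure is not definable, but the following crude substitute is.

**Definition 3** (Width) The width $r(B)$ of a bounded set $B$ is the supremum of the side lengths of the closed axis-parallel cubes contained in $B$. It is zero if there are none.

The first lemma is standard; compare [23].

**Lemma 4** *For a definable family of sets $B\subset[0,1]^k$,*

$$r(B)^k\le m(B)\le C\,r(B).$$

*Proof* The first inequality is clear. For the second, let $a>r(B)$, and put $B^0=B$ and

$$B^i=\{x: x+[0,a]e_i\subset B^{i-1}\},\qquad i=1,\dots,k.$$

Then $B^k$ is empty. By (T3), a line parallel to $e_i$ meets $B^{i-1}$ in at most $C$ intervals, uniformly in $a$ and $B$. Each interval loses length at most $a$ in passing to $B^i$. Thus $m(B^{i-1})-m(B^i)\le Ca$. Sum over $i$ and let $a\downarrow r(B)$. $\square$

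The second lemma says that a bounded definable family eventually moves slowly.

**Lemma 5** *Let $B_s\subset[0,1]^k$, $s>0$, be a definable family. For all sufficiently large $s$ and all $a>0$,*

$$m(B_s\,\triangle\,B_{s+a})\le Ca/s.$$

*Proof* We claim that, for large $s$, no set $B_{s+a}\setminus B_s$ contains a cube of side $a/s$. Otherwise the values of $s$ admitting such a cube form an unbounded definable set, which contains a half-line. On this half-line choose $a=a(s)$ and the center $c(s)$ of the cube definably.

By (T2), $s\,c_i'(s)$ has a limit for each coordinate $i$. The limit is zero because $c$ is bounded. Hence, for large $s$ and $s'=s+a(s)$,

$$\|c(s')-c(s)\|_\infty\le \frac{a(s)}{2s}.$$

So $c(s')$ lies in the cube chosen at $s$, and therefore in $B_{s'}$. But the cube chosen at $s'$ is disjoint from $B_{s'}$. This contradiction proves the claim.

Lemma 4, applied to the two-parameter family $B_{s+a}\setminus B_s$, gives $m(B_{s+a}\setminus B_s)\le Ca/s$. The other difference is bounded by taking complements. $\square$

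## 4 Flattening an integrand

Lemma 5 bounds absolute changes in measure, so it is useful only for sets that are not too small. The next lemma produces such sets. It replaces a sharply peaked integrand by a much flatter one with exactly the same integral.

**Lemma 6** *Let $g(\theta,y)\ge0$ be definable and bounded in $y\in(0,1)^k$ for each $\theta$. Put $I(\theta)=\int g(\theta,y)\,dy$, and let $H(\theta)\ge e$ be definable. There is a definable $p(\theta,z)\ge0$, $z\in(0,1)^k$, with*

$$\int p\,dz=I,\qquad \sup_z p\le(3\log H)^k\Big(I+\frac{\sup_y g}{H}\Big). \tag{3}$$

*Proof* Suppress $\theta$, and first let $k=1$. The decreasing rearrangement

$$g^*(y)=\inf\{c\ge0: m\{g>c\}\le y\}$$

is definable by (T3). It has integral $I$, is at most $\sup g$, and satisfies $y\,g^*(y)\le I$. Define

$$Tg(z)=H^{-1}g^*(z/H)+(\log H)\,H^{-z}g^*(H^{-z}),\qquad 0<z<1.$$

The integrals of the two terms are the integrals of $g^*$ over $(0,1/H)$ and $(1/H,1)$. Therefore

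$$\int Tg\,dz=I,\qquad Tg\le \frac{\sup g}{H}+I\log H. \tag{4}$$

This settles the case $k=1$.

For $k>1$ write $y=(y',y_k)$, and apply $T$ in the last variable to obtain $g_1(y',z_k)$. Its total integral is $I$. By (4), for every $z_k$,

$$\int g_1(y',z_k)\,dy'\le\frac{\sup g}{H}+I\log H,\qquad \sup g_1\le(1+\log H)\sup g.$$

Now treat $z_k$ as a parameter and apply the case $k-1$ in the variables $y'$. The resulting function $p$ has total integral $I$, and

$$\sup p\le(3\log H)^{k-1}\Big(I\log H+(2+\log H)\frac{\sup g}{H}\Big).$$

Since $\log H\ge1$, this implies (3). $\square$

In particular, a ratio $\sup g/I$ of at most $H$ is reduced to at most $2(3\log H)^k$.

## 5 The power law

The main theorem states that the measure of a shrinking definable set is a regularly varying function of its width. The sets need not be nested. Limits involving $V'$ are taken outside the null set where it does not exist.

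**Theorem 7** *Let $A_t$, $t>0$, be a family of subsets of a bounded set in $\mathbb R^n$, definable in an o-minimal structure. Suppose that $V(t)=m(A_t)$ is positive and tends to zero as $t\downarrow0$. Put $r(t)=r(A_t)$.*

*Then $V$ is locally Lipschitz and strictly increasing on an interval $(0,t_0]$, and there is a number $d\in[1,n]$ such that*

$$\frac{V'(t)}{V(t)}=(d+o(1))\frac{r'(t)}{r(t)}\qquad\text{as }t\downarrow0. \tag{5}$$

*Proof* After scaling, $A_t\subset(0,1)^n$. The function $r$ is definable and positive, and it tends to zero by Lemma 4. By (T2), it is $C^1$ with $r'>0$ near zero. We may therefore use

$$s=\log(1/r(t))$$

as the parameter. Write $I(s)$ for the measure of the corresponding set. Lemma 4 gives

$$e^{-ns}\le I(s)\le Ce^{-s}. \tag{6}$$

Apply Lemma 6 to the indicator function of the set, with $H=e^{ns}$. The result has integral $I(s)$ and supremum at most $2(3ns)^nI(s)$. Apply Lemma 6 to this result, with $H=2(3ns)^n$. For large $s$ we obtain a definable function $p(s,z)\ge0$ on $(0,1)^n$ with integral $I(s)$. Its supremum $M(s)$ is definable and satisfies

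$$I(s)\le M(s)\le C(\log s)^n I(s). \tag{7}$$

Consider the definable family

$$B_s=\{(z,w): z\in(0,1)^n,\ 0<w<p(s,z)/M(s)\}\subset[0,1]^{n+1}.$$

Its measure is $\nu(s)=I(s)/M(s)$, which is at least $C^{-1}(\log s)^{-n}$ by (7). By Lemma 5, $\nu$ is Lipschitz for large $s$, with $|\nu'(s)|\le C/s$. Hence $I=M\nu$ is locally Lipschitz, and

$$\frac{I'(s)}{I(s)}=\frac{M'(s)}{M(s)}+O\!\left(\frac{(\log s)^n}{s}\right).$$

The function $M'/M$ is definable, so it has a limit $-d\in[-\infty,\infty]$. Thus $I'/I\to-d$. Integrating and comparing with (6) gives $1\le d\le n$.

Returning to the variable $t$ proves (5). Strict monotonicity follows because $r'>0$. $\square$

**Corollary 8** *Every definable $f$ in (1) obeys the power law. If $\{f=f_*\}$ is null, then*

$$\frac{tV'(t)}{V(t)}\to\kappa \tag{8}$$

*as $t\downarrow0$. In this case $\kappa$ is finite if and only if, for some $q$, the set $L(t)$ contains a cube of side $t^q$ for all small $t$.*

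*Proof* If $\{f=f_*\}$ has positive measure, then $V$ has a positive limit and (2) holds with $\kappa=0$.

Otherwise apply Theorem 7 to $A_t=L(t)$. The definable function $tr'/r$ has a limit $q_0\in[0,\infty]$, so (8) holds with $\kappa=dq_0$. Integrating $V'/V$ from $\lambda t$ to $t$ gives (2). Finally, $\log r(t)/\log t\to q_0$, which gives the last assertion. $\square$

The theorem also verifies the basic hypothesis of extreme value theory for a large class of distributions. The class includes the laws of definable functions of Gaussian vectors.

**Corollary 9** *Let $X$ have independent components. Suppose that their densities and a function $\phi:\mathbb R^n\to\mathbb R$ are definable in one o-minimal structure. Let $F(y)=\Pr(\phi(X)<y)$, and let $y_*\ge-\infty$ be the lower endpoint of this distribution. Then one of the following holds.*

(a) *The distribution has an atom at $y_*$.*

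(b) *The function $F$ is slowly varying at $y_*$, as a function of $y-y_*$ or, if $y_*=-\infty$, of $|y|$.*

(c) *The minimum of $N$ independent copies of $\phi(X)$ has a nondegenerate limit law after affine normalization.*

*Proof* By (T5), we may assume that the quantile functions of the components are definable. Then $\phi(X)$ is distributed as a definable function of a uniform point of the unit cube.

Suppose that (a) fails. Apply Theorem 7 to the level sets of this function at $y=y_*+t$, or at $y=-1/t$ if $y_*=-\infty$. It gives $F'/F=(1+o(1))/a(y)$ as $y\downarrow y_*$, for a positive definable function $a$.

The rest is the classical argument of von Mises [6]. The derivative $a'$ has a limit $\gamma$. If $y_*$ is finite, then $a\to0$ because $\log F\to-\infty$, and so $a(y)/(y-y_*)\to\gamma$. If $y_*=-\infty$, then $a(y)/y\to\gamma$. In both cases an infinite $\gamma$ gives (b).

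If $\gamma$ is finite, then $a(y+xa(y))/a(y)\to1+\gamma x$, locally uniformly on $\{1+\gamma x>0\}$. Integration gives

$$\frac{F(y+xa(y))}{F(y)}\to(1+\gamma x)^{1/\gamma},$$

where the limit means $e^x$ if $\gamma=0$. Choose $y_N$ with $F(y_N)=1/N$. The probability that the minimum is at least $y_N+xa(y_N)$ then tends to $\exp(-(1+\gamma x)^{1/\gamma})$. $\square$

## 6 Relative approximation of integrals

The power law determines $V$ only up to a slowly varying factor. For $\mathbb R_{\rm an,exp}$ this factor can also be controlled. In this section, "definable" refers to that structure unless stated otherwise.

### 6.1 Integrating in one variable

The next lemma is a version, uniform in parameters, of Rosenlicht's asymptotic integration in Hardy fields of finite rank [16]. The repeated logarithmic differentiation in its proof comes from that theory.

Write $a\preceq b$ if $|a|\le C|b|$ for some real $C$, and $a\asymp b$ if also $b\preceq a$. Write $a\prec b$ if $a/b$ is infinitesimal. Two published results are needed.

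(E1) Every definable function is given piecewise by finitely many terms built from functions definable in $\mathbb R_{\rm an}$, the exponential and the logarithm [21].

(E2) Let $R_0\subset E$ be elementary extensions of $\mathbb R_{\rm an}$. Suppose that $E$ is the $\mathbb R_{\rm an}$-definable closure of $R_0$ and $l$ further elements. Then any nonzero $g_0,\dots,g_l\in E$ satisfy $\prod_k|g_k|^{\alpha_k}\asymp c$, for some positive $c\in R_0$ and some integers $\alpha_k$, not all zero. This is the valuation inequality [19, 21].

**Lemma 10** *Let $g(\theta,y)$ be definable, positive and finite, with $y\in\mathbb R$. There are finitely many definable functions $w_i(\theta,y)$ and a constant $C$ with the following property. For every $\theta$ and all but finitely many $y$, some $i$ satisfies*

$$C^{-1}g\le\partial_yw_i\le Cg.$$

*Proof* Suppose not. By the compactness theorem, some elementary extension of $\mathbb R_{\rm an,exp}$ contains a point $(\theta,y)$ with two properties. First, $y$ is not in the definable closure $R_0$ of $\theta$. Second, no definable $w$ has $\partial_yw(\theta,y)\asymp g(\theta,y)$.

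Any statement with parameters in $R_0$ that holds at $y$ holds on an open interval about $y$ with endpoints in $R_0\cup\{\pm\infty\}$. Hence $\partial_y$ induces a derivation $w\mapsto w'$ on the definable closure $R_1$ of $(\theta,y)$. It vanishes on $R_0$ and obeys the chain rule. We identify functions with their values in $R_1$, and find a contradiction by constructing an element with derivative $\asymp g$.

Put $u_0=y$. Whenever $u_k'\ne0$, define

$$g_k=g/u_k',\qquad u_{k+1}=\log|g_k|.$$

For every $w\in R_1$,

$$(wg_k)'=g\,\frac{w'+wu_{k+1}'}{u_k'}. \tag{9}$$

It is therefore enough to find $k$ and $w$ with $w'+wu_{k+1}'\asymp u_k'$. If $u_{k+1}'=0$, then $w=u_k$ works. So we may assume that all the $u_k$ exist and have nonzero derivatives.

Fix $k$, and put $h=u_k'/u_{k+1}'=g_{k+1}/g_k$ and $\rho=u_{k+2}'/u_{k+1}'$. Then

$$h'=(\rho-1)u_k'.$$

If $\rho\asymp1$, then $w=h$ works, since $h'+hu_{k+1}'=\rho u_k'$.

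If $|\rho|\ge3$, take an $R_0$-definable interval about $y$ on which $h$ and $u_k$ are $C^1$, $h\neq0$, and $|h'|\ge2|u_k'|>0$. The function $|h|$ is monotone there. Let $c$ be the limit of $u_k$ at the end toward which $|h|$ decreases. The mean value theorem shows that $c$ is an element of $R_0$ and that $|u_k-c|\le|h|/2$. Then $w=u_k-c$ works, since

$$w'+wu_{k+1}'=u_k'(1+w/h).$$

The only remaining possibility is that $\rho$ is infinitesimal for every $k$, that is,

$$u_1'\succ u_2'\succ u_3'\succ\cdots. \tag{10}$$

By (E1), $g$ is the value of a term at $(\theta,y)$. Let $E$ be the $\mathbb R_{\rm an}$-definable closure of $R_0$, $y$ and the values of its finitely many subterms.

We claim that $E$ is closed under the derivation. Let $E_0=\{a\in E:a'\in E\}$, which contains $R_0$ and $y$. Suppose that $b=\varphi(a_1,\dots,a_l)$, where $a_i\in E_0$ and $\varphi$ is $\mathbb R_{\rm an}$-definable over $R_0$. Taking $l$ minimal makes the $a_i$ independent over $R_0$, so $\varphi$ is $C^1$ near this point. The chain rule gives $b\in E_0$. Also, if $a\in E_0$, then each of $\exp a$ and $\log a$ belongs to $E_0$ whenever it belongs to $E$. Induction on the subterms now proves the claim.

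Since $g_0=g$ and $g_{k+1}=g\,g_k/g_k'$, every $g_k$ lies in $E$. By (E2), there are a positive $c\in R_0$ and finitely many integers $\alpha_k$, not all zero, such that

$$w=\sum_k\alpha_ku_{k+1}-\log c\ \preceq\ 1.$$

Let $j$ be the first index with $\alpha_j\ne0$. By (10), $w'\asymp u_{j+1}'$ and $wu_{j+2}'\prec u_{j+1}'$. Thus (9) with $k=j+1$ gives $(wg_{j+1})'\asymp g$, the required contradiction. $\square$

### 6.2 Integrating in several variables

Relative errors for nonnegative functions survive further integration, so the one-variable case is enough.

**Theorem 11** *Let $g:\mathbb R^l\times\mathbb R^k\to[0,\infty]$ be definable in $\mathbb R_{\rm an,exp}$, and let $\eta>0$. There is a function $G:\mathbb R^l\to[0,\infty]$, definable in the same structure, such that*

$$G(\theta)\le\int g(\theta,y)\,dy\le(1+\eta)G(\theta)\qquad\text{for every }\theta.$$

*In particular, the set of parameters for which the integral converges is definable.*

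*Proof* Let $k=1$. Put $G(\theta)=\infty$ if $g(\theta,\cdot)$ is infinite on an interval. Otherwise only the set where $0<g<\infty$ contributes. Apply Lemma 10, after replacing $g$ by $1$ outside this set.

Replacing each $w_i$ by finitely many constant multiples of itself, we can improve the inequalities in the lemma to

$$\partial_yw_i\le g\le(1+\eta)\partial_yw_i.$$

Assign each $y$ to the first $i$ for which these hold. By (T2) and (T3), the contributing set splits, apart from finitely many points, into boundedly many open intervals with definable endpoints. On each interval a single $w_i$ is used and is $C^1$. Let $G$ be the sum of the increments of these functions over their intervals, computed with one-sided limits.

For general $k$, apply this result to one variable at a time, with $(1+\eta)^{1/k}$ in place of $1+\eta$, and use Tonelli's theorem. $\square$

**Corollary 12** *If $f$ in (1) is definable in $\mathbb R_{\rm an,exp}$, then $V(t)/W(t)\to1$ for a function $W$ definable in that structure. Moreover, the uniform distribution on $L(t)$ converges weakly as $t\downarrow0$. So does the distribution on $\Omega$ with density proportional to $e^{-f/t}$.*

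*Proof* Let $I(t)$ be any integral of the kind in Theorem 11 that is positive and finite for small $t$. Let $G_\eta$ be its approximations. Each ratio $G_\eta/G_1$ has a limit by (T2), so

$$\limsup I/G_1\le(1+\eta)\liminf I/G_1$$

for every $\eta>0$. Hence $I/G_1$ converges to a number in $[1,2]$, and $I$ is asymptotic to a definable function.

It follows that the ratio of any two such integrals has a limit. For either family of distributions, the probability of a given box is such a ratio or is eventually zero. These probabilities therefore converge, and weak convergence follows because $\Omega$ is bounded. $\square$

Hwang [9] obtained convergence of the second family under nondegeneracy conditions on the minimizers. No such condition is needed here.

## 7 The stopping rule

The rule observes a search without influencing it. It keeps the $\Gamma$ lowest values found so far, and calls the largest of them the threshold. An update occurs whenever a new value falls below the threshold. This bookkeeping is shared with [15] and with nested sampling [17].

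Figure 1 states the rule. It uses the increasing function

$$c(K)=\Lambda K\left(\frac{2\Gamma+4\Lambda K}{\beta}\right)^{1/\Gamma},\qquad K\ge1.$$

> 1. **Initialize:** Choose a tolerance $\epsilon>0$, an error level $\beta\in(0,1)$, an integer $\Gamma\ge1$ and a constant $\Lambda\ge1$. Let $y_0$ be the largest of the first $\Gamma$ sampled values. Set $j=0$.
> 2. **repeat**
>
>    (a) Run the search until it finds $x$ with $f(x)<y_j$. Increment $j$ and set $x_j=x$.
>
>    (b) Let $y_j$ be the $\Gamma$th lowest value so far, and let $z_j$ be the best point.
>
>    (c) If $j\ge\Gamma$, set
>    $$\mathcal R_j=y_{j-\Gamma}-f(z_j),\qquad K_j=1+\frac{(1+\log\Lambda)\,j}{\Gamma\log(e+1/\mathcal R_j)}.$$
>    **until** $j\ge\Gamma$ and $c(K_j)\mathcal R_j\le\epsilon$.
> 3. **Return** $z_j$.

**Fig. 1** The stopping rule

The quantity $K_j$ is a conservative estimate of the exponent, based on how quickly the spread $\mathcal R_j$ has decreased. In the analysis the search is continued indefinitely, and it does not depend on $\epsilon$.

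**Assumption 13** The objective and the search have these properties:

(a) $f$ is definable in an o-minimal structure, $\{f=f_*\}$ is null, and $\kappa<\infty$;

(b) almost surely, all sampled values exceed $f_*$ and the threshold tends to $f_*$; and

(c) after an almost surely finite stopping time $j_0$, the point $x_j$ has, given the history up to update $j-1$, a density at most $\Lambda/m\{f<y_{j-1}\}$.

Condition (c) holds if each trial point is uniform on an adaptively chosen region that contains at least a fraction $1/\Lambda$ of the current level set. The region need not contain a minimizer. Pure random search satisfies (c) with $\Lambda=1$.

**Theorem 14** *Let Assumption 13 hold. The rule stops at an almost surely finite index $J$, and*

$$\limsup_{\epsilon\downarrow0}\Pr\big(f(z_J)>f_*+\epsilon\big)\le\beta.$$

*If $J_0$ is the first index with $f(z_j)<f_*+\epsilon$, then $\max\{J-J_0,0\}$ is bounded in probability as $\epsilon\downarrow0$.*

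*Proof* Put $K=\max\{1,\kappa+\frac12\}$. By (8), we can choose $t_0$ so that $V$ is continuous and strictly increasing on $(0,t_0]$, and

$$\frac{V(t')}{V(t)}\ge\Big(\frac{t'}{t}\Big)^K\ge1-K\,\frac{t-t'}{t},\qquad 0<t'\le t\le t_0. \tag{11}$$

Write $t_j=y_j-f_*$ and $v_j=V(t_j)$. Increase $j_0$ so that $t_{j_0}\le t_0$. All counts and sums below are restricted to indices from $j_0$ onward. For $j>j_0$, the variable

$$U_j=V(f(x_j)-f_*)/v_{j-1}$$

has conditional density at most $\Lambda$ on $(0,1)$.

*Speed of descent.* Put $b=1-1/(2\Lambda)$. Each update has $U_j\le b$ with conditional probability at least $\frac12$. After $\Gamma$ such updates, $v_j$ is at most $b$ times its starting value. Consequently,

$$\mathbb E\,\#\{j: ba<v_j\le a\}\le2\Gamma\qquad\text{for every }a>0. \tag{12}$$

Next, consider the product of $V(f(x)-f_*)$ over the $\Gamma$ best points. Update $j$ multiplies it by $U_j$, and afterwards it is at most $v_j^\Gamma$. The variable $\log(1/U_j)$ has conditional mean at most $1+\log\Lambda$ and bounded conditional second moment. These observations and the strong law for martingale differences give, almost surely,

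$$\frac1{4\Lambda\Gamma}\le\liminf\frac{\log(1/v_j)}{j}\le\limsup\frac{\log(1/v_j)}{j}\le\frac{1+\log\Lambda}{\Gamma}. \tag{13}$$

*The estimated exponent.* By the Borel–Cantelli lemma, $1-U_j\ge j^{-2}$ eventually. Together with (11), this gives

$$\frac{t_{j-1}}{Kj^2}\le y_{j-1}-f(x_j)\le\mathcal R_j\le t_{j-\Gamma} \tag{14}$$

for large $j$. Also $\log V(t)/\log t\to\kappa$ by (8).

If $\kappa>0$, the upper bound in (13) and the lower bound in (14) show that $\liminf K_j\ge1+\kappa>K$. If $\kappa=0$, then $K_j\ge1=K$ directly. The other two bounds, together with (11), show that

$$\limsup K_j\le1+4\Lambda K(1+\log\Lambda).$$

Thus there is a constant $K'$ such that, almost surely, $K\le K_j\le K'$ eventually.

Since $\mathcal R_j\to0$, the rule stops. Every $\mathcal R_j$ is positive, so $J\to\infty$ as $\epsilon\downarrow0$. With probability tending to one, therefore, $J-\Gamma\ge j_0$ and $K_J\ge K$.

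*The error probability.* Let $\epsilon<t_0$ and put $h=\epsilon/c(K)$. On the event just described, an error requires an index $i\ge j_0$ with $t_i>\epsilon$ such that each of the next $\Gamma$ updates has value at least $y_i-h$.

Thresholds do not increase. Hence, by (11), each of these updates has such a value with conditional probability at most

$$\Lambda\Big(1-\frac{V(t_i-h)}{V(t_i)}\Big)\le\frac{\Lambda Kh}{t_i}.$$

Group the indices $i$ according to the integer $l\ge0$ for which

$$b^{-l}V(\epsilon)<v_i\le b^{-l-1}V(\epsilon).$$

In group $l$, (11) gives $t_i\ge\epsilon b^{-l/K}$. By (12), the probability that an offending index exists is at most

$$2\Gamma\Big(\frac{\Lambda K}{c(K)}\Big)^\Gamma\sum_{l\ge0}b^{l\Gamma/K}
\le2\Gamma\Big(\frac{\Lambda K}{c(K)}\Big)^\Gamma\Big(1+\frac{2\Lambda K}{\Gamma}\Big)=\beta.$$

Here we used $b\le e^{-1/(2\Lambda)}$ and $(1-e^{-x})^{-1}\le1+1/x$.

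*The delay.* With probability tending to one, $J_0>j_0$. Given the history at index $i$, the next update enters $L(\epsilon)$ with probability at most $\Lambda V(\epsilon)/v_i$. Summing with (12) gives, for $Q>1$,

$$\Pr\big(J_0>j_0,\ v_{J_0-1}>QV(\epsilon)\big)\le4\Gamma\Lambda^2/Q. \tag{15}$$

Let $J_1$ be the first index with $t_j\le\epsilon/c(K')$. With probability tending to one, $K_{J_1+\Gamma}\le K'$, and then $J\le J_1+\Gamma$ by (14).

Outside the event in (15), when $J_0>j_0$, every index with $J_0\le j<J_1$ satisfies

$$c(K')^{-K}V(\epsilon)<v_j\le QV(\epsilon),$$

by (11). By (12), the expected number of such indices is bounded independently of $\epsilon$. Markov's inequality, with $Q$ arbitrarily large, completes the proof. $\square$

The sampling condition can be checked for CARTopt as published.

**Proposition 15** *Suppose that the diameter of $L(t)$ tends to zero with $t$. Let the search be CARTopt with minimum radius $\delta>0$, sampling within $\Omega$, and let $\Gamma$ be at least its number of low points. Then Assumption 13(b) implies Assumption 13(c) with $\Lambda=1$.*

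*Proof* By the construction in [15, Sect. 5], every low box contains the ball of radius $\delta/3$ about one of the low points. Every auxiliary point sampled on a face is at least $\delta/3$ from such a point.

Eventually each iteration begins with a threshold $y$ for which $\{f\le y\}$ has diameter less than $\delta/3$. This set contains the low points. It therefore lies in every low box and contains no auxiliary point.

The density of a batch point is proportional to the number of low boxes containing it [15, Sect. 6.2]. It is thus constant on $\{f\le y\}$, and each subsequent update is uniform on its level set. $\square$

## 8 Examples and discussion

Tameness cannot be replaced by the usual regularity assumptions. The function

$$f(x)=x^2(2+\sin\log|x|),\qquad f(0)=0,$$

has $f''=4+\sin\log|x|+3\cos\log|x|$ away from zero. It is therefore strongly convex with a Lipschitz derivative. However, $V(t)/\sqrt t$ is a nonconstant periodic function of $\log t$ for small $t$, so (2) fails.

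Simple tame functions already lie beyond the subanalytic theory. For $f(x)=x_1^{x_2}$ on $(0,1)\times(1,2)$,

$$V(t)=\int_1^2t^{1/y}\,dy\sim\frac{4\sqrt t}{\log(1/t)}.$$

The leading term of a subanalytic volume cannot contain a negative power of the logarithm. Variable powers of this kind occur in the Gulf test problem used in [15].

The exponent range $[n/2,2n]$ used in [15] is correct when $f-f_*$ lies between positive multiples of $\|x-x_*\|^2$ and $\|x-x_*\|^{1/2}$, for an interior minimizer $x_*$. Discontinuities can put the exponent outside it. On the unit square, let $f=x_1$ where $x_2\le x_1^q$, and let $f=1$ elsewhere. Then $\kappa=q+1$, although both pieces are affine. The extreme exponents $0$ and $\infty$ occur for $e^{-1/|x|}$ and $1/\log(1/|x|)$ near zero.

The safety factor in the stopping rule is moderate. With $\Gamma=40$, $\beta=10^{-6}$ and $\Lambda=1$, the factor $c(K)$ is about $1.6K$ for $1\le K\le20$.

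Theorem 14 has two limitations. First, it is asymptotic for each fixed objective. No uniform guarantee is possible, because a sufficiently narrow notch can hide a lower value from any finite sample, as [15] observes. Second, the delay is counted in updates. The number of evaluations needed for an update depends on how closely the sampling region fits the level set, and is not bounded here.

## 9 Conclusion

The power law assumed by stopping rules for random search holds for every tame objective on a bounded domain with a finite essential infimum. The proof uses only general properties of o-minimal structures and does not require volumes to be definable. Under Assumption 13, the law yields an asymptotically valid stopping rule for adaptive search that needs neither a Lipschitz constant nor the exponent.

For $\mathbb R_{\rm an,exp}$, volumes are also definable up to arbitrarily small relative error. Whether this holds for every o-minimal structure, after passing to a suitable o-minimal expansion, is left open.
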